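\documentclass[12pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\Large\bf Independent risks whose classical and weighted-Gini betas agree in every portfolio}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\noindent
\textbf{Abstract.}
The classical and weighted-Gini betas coincide for jointly normal risks. We ask about the converse: if, for one fixed weight function, independent risks have equal betas in every portfolio, must they be normal? We study the weight function behind the conditional tail expectation, in markets that are infinite or contain a normal risk. At every confidence level, one of the risks can be non-normal. Only finitely many can be, and outside a countable set of levels no more than one can be. Again outside a countable set of levels, the exceptional risk must have Pareto-type tails, and we determine exactly which tail indices occur. They are the eigenvalues of a Sturm--Liouville problem, and the smallest of them is about $2.26$ at the $97.5\%$ level.

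\section{Introduction}

The contribution of a risk $X$ to a portfolio $Y$ can be measured by the classical beta of the capital asset pricing model, or by the weighted-Gini beta of Furman and Zitikis (2017). They are
\[
\beta=\frac{\Cov[X,Y]}{\Var[Y]}
\qquad\text{and}\qquad
\beta_G=\frac{\Cov[X,w\circ F_Y(Y)]}{\Cov[Y,w\circ F_Y(Y)]},
\]
with $F_Y$ the cumulative distribution function (cdf) of $Y$ and $w$ a weight function. Gribkova and Zitikis (2017) developed large-sample inference for the difference $\Delta=\beta_G-\beta$. This difference vanishes for every $w$ when $\E[X\mid Y]$ is linear in $Y$, and so it vanishes for normal risks.

An analyst usually has a single weight function, often prescribed by a regulator, and applies it to many portfolios. This suggests a converse question. Fix $w$, and suppose that some independent risks give $\Delta=0$ in every portfolio that can be formed from them. Are they normal?

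The characterizations known to us in the allocation literature let the weight vary. Requiring $\Delta=0$ for all $w$ amounts to linear regression, which is studied by Furman et al.\ (2018). Mohammed et al.\ (2021) and Mohammed and Furman (2026) compare another pair of allocation rules over a whole range of confidence levels.

For a single weight, the closest result is due to Braverman (1985, 1993); see also Bryc (1995, Chapter 4). It says that independent and identically distributed (iid) $X_1,X_2,X_3$ are normal if $\E[|a_1X_1+a_2X_2+a_3X_3|]$ is proportional to the Euclidean norm of $(a_1,a_2,a_3)$. Combined with symmetrization, Cram\'er's theorem and the gradient argument of Lemma \ref{lem-euler} below, it answers our question affirmatively for the Gini weight $w(t)=t$ and three iid risks. The first absolute moments of equally weighted sums characterize the normal law among symmetric laws (Braverman et al., 1995), though not among all laws, according to the recent preprint arXiv:2612.20988.

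An absolute moment is linear in the underlying distribution. We consider instead the weight $w_{\mathrm{CTE}}(t)=\mathbf 1\{t>\nu\}$ of the conditional tail expectation (CTE). Its threshold moves with the portfolio, which makes the problem nonlinear and, as we shall see, changes the answer.

Section \ref{sec-main} states and discusses three theorems, Section \ref{sec-proofs} proves them, and Section \ref{sec-summary} records what remains open. The level $\nu\in(0,1)$ is fixed, and $w=w_{\mathrm{CTE}}$ unless stated otherwise. We write $\varphi$ and $\Phi$ for the standard normal density and cdf, and put
\[
z=\Phi^{-1}(\nu).
\]
The variable $N$ is standard normal and independent of everything else, and $\He_n=(-1)^n\varphi^{(n)}/\varphi$ are the Hermite polynomials. The letter $c$ stands for positive constants, not always the same ones.

\section{Main results}
\label{sec-main}

A \emph{market} is a finite or infinite sequence $X_1,X_2,\dots$ of at least two independent risks with continuous cdf's and finite variances. A \emph{portfolio} is a finite sum $Y=\sum a_iX_i$ with real coefficients that are not all zero. We call the market \emph{neutral} if $\Delta=0$ for every pair $(X_i,Y)$, and \emph{broad} if it is infinite or contains a normal risk. Lemma \ref{lem-euler} shows that a broad market is neutral exactly when all its portfolios obey the normal formula
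\[
\E[Y\mid F_Y(Y)>\nu]=\E[Y]+\frac{\varphi(z)}{1-\nu}\sqrt{\Var[Y]}.
\]

Let $S_\nu$ be the set of those $\alpha$ for which the equation
\begin{equation}\label{ode}
v''(x)+xv'(x)+(\alpha-1)v(x)=0
\end{equation}
has a non-zero even solution with $v(z)=0$. In terms of Kummer's function, the condition is ${}_1F_1(1-\alpha/2;1/2;z^2/2)=0$. The set $S_{1/2}$ is empty. For $\nu\ne1/2$, the set $S_\nu$ is an unbounded sequence $2<\alpha_1<\alpha_2<\cdots$.

\begin{theorem}\label{thm-exist}
For every $\nu\in(0,1)$ there is a non-normal risk $X$, with finite variance and a positive smooth density, which forms a neutral market together with any number of independent normal risks. More precisely:
\begin{enumerate}[{\rm (i)}]
\item If $\nu\ne1/2$, then infinitely many $\alpha\in S_\nu$ are not even integers. For each of them, $X$ can be chosen symmetric, with density asymptotic to $c|x|^{-\alpha-1}$ as $|x|\to\infty$.
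\item If $\nu=1/2$, then $X$ can be chosen with non-zero skewness and with density lying between two positive multiples of a normal density.
\end{enumerate}
\end{theorem}

Numerically, $\alpha_1\approx2.26$ when $\nu=0.975$, and $\alpha_1\approx2.12$ when $\nu=0.99$. Thus a risk without a third moment can reproduce the normal CTE, and the normal capital allocation, in every combination with normal risks. In particular, the validity of $\Delta=0$ across all portfolios does not guarantee the fourth moment needed in the central limit theorem of Gribkova and Zitikis (2017).

No such risk exists for the Gini weight. Indeed, with $w(t)=t$ and $\Var[X]=1$, neutrality of the pair $X,N$ says that $X+bN$ has the Gini mean difference of a normal variable with variance $1+b^2$, that is,
\[
\int_0^\infty\big(|\E[e^{itX}]|^2-e^{-t^2}\big)e^{-b^2t^2}t^{-2}\dd t=0\quad\text{for all } b.
\]
Uniqueness of Laplace transforms and Cram\'er's theorem then make $X$ normal.

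The next theorem shows that the tail indices in Theorem \ref{thm-exist} are forced. It assumes neither symmetry, nor a density, nor any moment beyond the second.

\begin{theorem}\label{thm-tail}
Every non-normal risk $X$ in a broad neutral market has one of the following two properties:
\begin{enumerate}[{\rm (i)}]
\item there is $\alpha\in S_\nu$, not an even integer, such that
\[
\PP(X>x)\sim\PP(X<-x)\sim cx^{-\alpha}\quad\text{as } x\to\infty,
\]
and the cumulants of $X$ of orders strictly between $2$ and $\alpha$ vanish;
\item there is an integer $n\ge3$ with $\He_{n-2}(z)=0$ such that $\E[|X|^n]<\infty$ and the first non-zero cumulant of $X$ after the variance has order $n$.
\end{enumerate}
\end{theorem}

Suppose that $z$ is not a zero of any Hermite polynomial. Then property (ii) is impossible and $S_\nu$ contains no even integer. The two theorems therefore identify $S_\nu$ as the exact set of tail indices of non-normal risks in broad neutral markets.

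The two properties exclude each other, and each value of $\alpha$ or $n$ is compatible with only countably many levels. Consequently, for every $\nu$ and all $\nu'$ outside a countable set, a broad market that is neutral at both levels consists of normal risks. With a single level, we have the following count.

\begin{theorem}\label{thm-count}
\leavevmode
\begin{enumerate}[{\rm (i)}]
\item For $\nu=1/2$, and for all other $\nu$ outside a countable set, a broad neutral market contains at most one non-normal risk.
\item For every $\nu\in(0,1)$, a neutral market contains only finitely many non-normal risks. In particular, an infinite iid market is neutral if and only if it is normal.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm-exist}, the bound in part (i) is attained. The exceptional levels are explicit: at each of them, either $z$ is a non-zero root of a Hermite polynomial, or equation \eqref{pair-even} below holds for some $\alpha,\alpha'\in S_\nu$.

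Several ideas in the proofs are borrowed. Reading the possible laws off the zeros of a Mellin transform goes back to Linnik's work on identically distributed linear forms (see Kagan et al., 1973), and Braverman also uses Mellin transforms. The constructions use the parameter trick of Angenent (1990) and the contour-integral solution of the non-characteristic Cauchy problem due to Hill (1967). The estimate for rapidly growing coefficients in Lemma \ref{lem-large} follows Bender (1975).

\section{Proofs}
\label{sec-proofs}

\subsection{From betas to tail expectations}

Neutrality is unaffected by shifting and rescaling the risks, so we take $\E[X_i]=0$ and $\Var[X_i]=1$. Define
\[
\rho(Y)=\int_\nu^1\big(F_Y^{-1}(p)-\E[Y]\big)\dd p .
\]
This is the denominator of $\beta_G$ when $F_Y$ is continuous. For centered $Y$ we have (Rockafellar and Uryasev, 2002)
\begin{equation}\label{ru}
\rho(Y)=\min_{x\in\mathbb R}\big\{\E[(Y-x)_+]+(1-\nu)x\big\}.
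\end{equation}
Replacing $\nu$ by $1-\nu$ amounts to replacing $Y$ by $-Y$, and hence we assume $z\ge0$ from now on.

We first expand $\rho$ around the normal law. Let $\mathcal X$ be the complex Banach space with norm $\|\chi\|=\int_{\mathbb R}|\chi(t)|t^{-2}e^{|t|-t^2/2}\dd t$. The function
\[
u_\chi(x)=-\frac1{2\pi}\int_{\mathbb R}\chi(t)\,t^{-2}e^{-itx-t^2/2}\dd t
\]
is holomorphic and bounded by $\|\chi\|$ in the strip $|\im x|<1$. Fix $\delta_0\in(0,1/2]$ such that $|\Phi(x)-\nu|\ge\varphi(z)|x-z|/2$ in the disc $|x-z|\le\delta_0$, and put
\begin{equation}\label{series}
\mathcal R(\chi)=\varphi(z)+u_\chi(z)+\sum_{r\ge2}\frac{(-1)^{r-1}}{r(r-1)}\Res_{x=z}\frac{u_\chi'(x)^r}{(\Phi(x)-\nu)^{r-1}} .
\end{equation}
The $r$th term is bounded by $(c\|\chi\|)^r$, so $\mathcal R$ is holomorphic near $0\in\mathcal X$. The quadratic term is $-u_\chi'(z)^2/(2\varphi(z))$.

\begin{lemma}\label{lem-expand}
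If $Y$ is centered, has characteristic function $e^{-t^2/2}(1+\chi(t))$, and $\|\chi\|$ is small enough, then $\rho(Y)=\mathcal R(\chi)$.
\end{lemma}

\begin{proof}
The functions $\E[(Y-x)_+]-\E[(N-x)_+]$ and $u=u_\chi$ have the same second derivative and vanish at $+\infty$, so they coincide. For $\epsilon\in[0,1]$, the function $\E[(N-x)_+]+(1-\nu)x+\epsilon u(x)$ is therefore convex on $\mathbb R$. By Rouch\'e's theorem, its derivative $\Phi-\nu+\epsilon u'$ has exactly one zero $x_\epsilon$ in $|x-z|<\delta_0$, and this zero is real by conjugation symmetry. The minimum value is $\varphi(z)$ at $\epsilon=0$ and $\rho(Y)$ at $\epsilon=1$. Its derivative in $\epsilon$ is
\[
u(x_\epsilon)=u(z)-\frac1{2\pi i}\oint_{|x-z|=\delta_0}u'(x)\log\Big(1+\frac{\epsilon u'(x)}{\Phi(x)-\nu}\Big)\dd x ,
\]
by the argument principle and integration by parts. Expanding the logarithm and integrating over $\epsilon$ gives \eqref{series}.
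\end{proof}

For standardized $X$, write $\chi_X(t)=e^{t^2/2}\E[e^{itX}]-1$. This function is $o(t^2)$ at the origin and is bounded by $ct^2e^{t^2/2}$. Hence $\|\chi_X(a\,\cdot)\|=o(a^2)$, and
\begin{equation}\label{small}
\rho\big(\sqrt{1-a^2}\,N+aX\big)=\mathcal R\big(\chi_X(a\,\cdot)\big)=\varphi(z)+o(a^2)\quad\text{as } a\to0 .
\end{equation}

\begin{lemma}\label{lem-euler}
A market is neutral if and only if $\rho(\sum a_iX_i)=c_0|a|$ for a constant $c_0$, where $|a|$ is the Euclidean norm. In a broad neutral market, $c_0=\varphi(z)$, and the non-normal risks satisfy
\begin{equation}\label{background}
\rho\Big(bN+\sum a_iX_i\Big)=\varphi(z)\sqrt{b^2+|a|^2}\quad\text{for all real } b,a_i .
\end{equation}
\end{lemma}

\begin{proof}
We use the familiar gradient form of the CTE allocation (e.g., Kalkbrener, 2005). Let $d\ge2$, $\mathbf X=(X_1,\dots,X_d)$ and $Y=a\cdot\mathbf X$. The function $h(a)=\rho(Y)$ is the maximum of $\E[Y\mathbf 1_B]$ over events $B$ of probability $1-\nu$. So $h$ is convex, it is positive for $a\ne0$, and $G(a)=\E[\mathbf X\,\mathbf 1\{F_Y(Y)>\nu\}]$ is a subgradient. Neutrality means that $G(a)/h(a)=a/|a|^2$. If this holds, then the locally Lipschitz function $\log(h(a)/|a|)$ has zero gradient almost everywhere on the connected set $\mathbb R^d\setminus\{0\}$, and is constant. Conversely, $h(a)=c_0|a|$ forces $G(a)=c_0a/|a|$.

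The second assertion is immediate when the market contains a normal risk. Let the market be infinite. A subsequence of the $X_i$ converges in law, and the limit has mean $0$ and a variance $\theta^2\le1$. The functional $\rho$ is continuous under convergence in law with bounded second moments. Add to $\sum a_iX_i$ another $n$ members of the subsequence, each with coefficient $b/\sqrt n$. Letting first their indices and then $n$ tend to infinity, we obtain from the central limit theorem that
\[
\rho\Big(b\theta N+\sum a_iX_i\Big)=c_0\sqrt{b^2+|a|^2}.
\]
Taking $a=0$ gives $c_0=\theta\varphi(z)$, so $\theta>0$. It follows that $\rho(\sqrt{1-a^2}N+aX_1)=\varphi(z)(1-a^2+\theta^2a^2)^{1/2}$ for scalar $a\in(0,1)$, and \eqref{small} yields $\theta=1$.
\end{proof}

We also need some facts about equation \eqref{ode}. For $\re\gamma>1$, let
\[
V_\gamma(x)=\frac1\pi\int_0^\infty t^{\gamma-2}e^{-t^2/2}\cos(tx)\dd t,\qquad
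W_\gamma(x)=\frac1\pi\int_0^\infty t^{\gamma-2}e^{-t^2/2}\sin(tx)\dd t .
\]
Thus $u_\chi=-V_\gamma$ for $\chi=|t|^\gamma$, and $u_\chi=-W_\gamma$ for $\chi=i\sgn(t)|t|^\gamma$. Integration by parts shows that both functions solve \eqref{ode} with $\alpha=\gamma$. They are linearly independent, because
\[
V_\gamma(0)=m(\gamma):=\pi^{-1}2^{(\gamma-3)/2}\,\Gamma\Big(\frac{\gamma-1}2\Big)\ne0,\qquad W_\gamma'(0)=m(\gamma+1)\ne0 .
\]
The substitution $U=e^{x^2/4}v$ turns the equation into $-U''+(3/2+x^2/4)U=\gamma U$. Regular Sturm--Liouville theory now gives the following for $z>0$.
\begin{itemize}
\item The zeros of $\gamma\mapsto V_\gamma(z)$ and of $\gamma\mapsto W_\gamma(z)$ are real and simple, have no finite accumulation point, and none is common to both. They exceed $2$, since $V_2=\varphi>0$.
\item The zeros $\alpha_j=\alpha_j(z)$ of the first function form $S_\nu$. They are real-analytic in $z$, and $\alpha_j=(j-1/2)^2\pi^2/z^2+O(1)$ for bounded $z$.
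\item As $\gamma\to+\infty$, uniformly for bounded $z$, the Liouville--Green approximation reads
\begin{equation}\label{wkb}
V_\gamma(z)+iW_\gamma(z)=m(\gamma)e^{-z^2/4}\big(e^{i\Theta(\gamma)}+O(1/\gamma)\big),
\end{equation}
where $\Theta(\gamma)=z\sqrt\gamma-(3z/4+z^3/24)/\sqrt\gamma$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm-exist}}

We shall construct $X$, with some variance $s_0$, such that for all $s>s_0$ the cdf $F(s,\cdot)$ and the density $f(s,\cdot)$ of $X_s=X+\sqrt{s-s_0}\,N$ satisfy
\begin{equation}\label{free}
F(s,q(s))=\nu,\qquad f(s,q(s))=\varphi(z)/\sqrt s
\end{equation}
at some point $q(s)$. This is enough. Indeed, \eqref{ru} and the heat equation give $\frac{\mathrm d}{\mathrm ds}\rho(X_s)=f(s,q(s))/2$. Hence $\rho(X_s)-\varphi(z)\sqrt s$ is constant on $[s_0,\infty)$, and \eqref{small} shows that the constant is $0$. Moreover, $\rho(-X_s)=\rho(X_s)$ when $X$ is symmetric or $\nu=1/2$. By homogeneity, $\rho(Y)=\varphi(z)\sqrt{\Var[Y]}$ for all $Y=aX+bN$, and Lemma \ref{lem-euler} applies.

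\subsubsection{Levels other than $1/2$: the central part of the distribution}

By \eqref{wkb}, we have $z^2\alpha_j=(j-1/2)^2\pi^2+\mathrm{const}+o(1)$ as $j\to\infty$. The second differences of the $\alpha_j$ thus tend to $2\pi^2/z^2$. If all large $\alpha_j$ were even integers, this limit would be an integer, while $z$ would be algebraic because $V_{2n+2}=(-1)^n\He_{2n}\varphi$. This contradicts the transcendence of $\pi$.

Now fix $\alpha=\alpha_k$, not an even integer, and fix $\gamma$ with $\alpha<\gamma<\min\{2\alpha,\alpha_{k+1}\}$. In quantile coordinates, the moving boundaries $\pm q(s)$ become the ends of the fixed interval $J=[1-\nu,\nu]$. Let $I=\varphi\circ\Phi^{-1}$, so that $II''=-1$. We look for $H(\tau,p)$, symmetric about $p=1/2$, such that
\begin{equation}\label{pde}
H_\tau=H^2H_{pp}+H\quad\text{on }(0,\infty)\times J,\qquad H=\varphi(z)\quad\text{at the ends of } J .
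\end{equation}
For $\eta=H-I$, this reads $\eta_\tau+\mathcal A\eta=\mathcal B(\eta)$, where
\[
\mathcal A\eta=-I^2\eta_{pp}+\eta,\qquad \mathcal B(\eta)=(2I\eta+\eta^2)\eta_{pp}-\eta^2/I .
\]
Let $\mathcal H$ consist of the complex functions in $L^2(J,I^{-2}\mathrm dp)$ that are symmetric about $1/2$. The operator $\mathcal A$ is self-adjoint on $\mathcal D=\mathcal H\cap W^{2,2}\cap W_0^{1,2}$. The substitution $p=\Phi(x)$ turns $\mathcal Av=\alpha v$ into \eqref{ode}, so the eigenvalues are the $\alpha_j$ and the eigenfunctions are $v_j=V_{\alpha_j}\circ\Phi^{-1}$.

Let $\mathbb F$ be the space of $g$ with $e^{\gamma\tau}g\in L^2(\mathbb R_+;\mathcal H)$. Let $\mathbb E$ be the space of $r$ with
\[
e^{\gamma\tau}r\in L^2(\mathbb R_+;\mathcal D)\cap W^{1,2}(\mathbb R_+;\mathcal H),\qquad r(0)\in\mathrm{span}\{v_1,\dots,v_k\}.
\]
The map $\partial_\tau+\mathcal A:\mathbb E\to\mathbb F$ is an isomorphism. To see this, note that in the eigenbasis the only preimage of $g$ has coordinates $\int_0^\tau e^{-\alpha_j(\tau-\sigma)}g_j(\sigma)\dd\sigma$ for $j>k$, and $-\int_\tau^\infty e^{-\alpha_j(\tau-\sigma)}g_j(\sigma)\dd\sigma$ for $j\le k$. Young's inequality bounds their weighted $L^2$ norms by $|\alpha_j-\gamma|^{-1}$ times those of $g_j$. Furthermore, the energy inequality and the embedding $W^{1,2}(J)\subset C(J)$ give
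\begin{equation}\label{embed}
\|r(\tau)\|_{C(J)}\le ce^{-\gamma\tau}\|r\|_{\mathbb E}.
\end{equation}

For complex $(\epsilon,\zeta)$ near $(0,1)$, consider the equation
\begin{equation}\label{zeta}
r_\tau+\zeta\mathcal Ar=\zeta\,\mathcal B\big(\epsilon e^{-\alpha\zeta\tau}v_k+r\big),\qquad r\in\mathbb E .
\end{equation}
Each term of $\mathcal B$ has at least two factors, of which at most one is differentiated. By \eqref{embed} and $2\alpha\re\zeta>\gamma$, both sides of \eqref{zeta} are thus holomorphic $\mathbb F$-valued functions of $(r,\epsilon,\zeta)$. The implicit function theorem gives a solution $r_{\epsilon,\zeta}$ for small $\epsilon$ and $|\zeta-1|<\delta$, which is unique in a fixed ball around $0$ and holomorphic in the parameters.

Fix a small real $\epsilon\ne0$ with
\begin{equation}\label{sign}
\epsilon\sin(\pi\alpha/2)<0,
\end{equation}
and write $r=r_{\epsilon,1}$. Uniqueness shows that $r$ is real and that $r_{\epsilon,\zeta}(\tau)=r(\zeta\tau)$ for $\zeta\in[1,1+\delta)$. Hence $r$ is real-analytic on $(0,\infty)$ with values in $C(J)$, and $\xi\mapsto r_{\epsilon,\xi/\tau}(\tau)$ continues it to the disc $|\xi-\tau|<\delta\tau$. Taking $\tau=\re\xi$ in \eqref{embed}, we see that $r$ is holomorphic in the sector $|\im\xi|<\delta\re\xi$, with
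\begin{equation}\label{sector}
\|r(\xi)\|_{C(J)}\le ce^{-\gamma\re\xi}.
\end{equation}
The function $H=I+\epsilon e^{-\alpha\tau}v_k+r$ is positive and solves \eqref{pde}. It is smooth on $(0,\infty)\times J$, by repeated use of $H_{pp}=(H_\tau-H)/H^2$.

For $s>1$, put $h(s,p)=s^{-1/2}H(\tfrac12\log s,p)$ and $Q(s,p)=\int_{1/2}^p\mathrm dp'/h(s,p')$. Then $h_s=h^2h_{pp}/2$, and so $Q_s=-h_p/2$. Let $q(s)=Q(s,\nu)$, and let $F^\circ(s,\cdot)$ be the inverse of $Q(s,\cdot)$, defined on $[-q(s),q(s)]$. We have $F^\circ_x=h$ and $F^\circ_s=hh_p/2=F^\circ_{xx}/2$. Thus $F^\circ$ solves the heat equation and satisfies \eqref{free}. At the center,
\begin{equation}\label{center}
F^\circ(s,0)=\tfrac12,\qquad F^\circ_x(s,0)=\varphi(0)s^{-1/2}+\epsilon\,m(\alpha)s^{-(\alpha+1)/2}+g(s),
\end{equation}
where $g(s)=s^{-1/2}r(\tfrac12\log s,\tfrac12)$.

\subsubsection{Levels other than $1/2$: the tails}

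It remains to extend $F^\circ$ to a cdf on the whole line. By \eqref{sector}, there is $R>1$ such that $g$ is holomorphic and $O(|s|^{-(\gamma+1)/2})$ for $|s|\ge R$, $|\arg s|<\pi$. Hence $g(s)=\int_0^\infty e^{-sy}G(y)\dd y$ for $s>R$, where $G(y)=(2\pi i)^{-1}\int_{\re s=R}e^{sy}g(s)\dd s$. We move this contour to the rays $\arg s=\pm3\pi/4$, joined by an arc of radius $\max\{R,1/y\}$, and obtain
\[
|G^{(j)}(y)|\le c_j\,y^{(\gamma-1)/2-j}e^{2Ry}\qquad(y>0,\ j\ge0).
\]
The real function $K(t)=\pi tG(t^2/2)$ therefore satisfies $|K^{(j)}(t)|\le c_jt^{\gamma-j}e^{Rt^2}$. With $\lambda=\epsilon/(\alpha-1)$, define for $s\ge8R$
\[
f(s,x)=\frac1\pi\int_0^\infty\big(1+\lambda t^\alpha+K(t)\big)e^{-st^2/2}\cos(tx)\dd t,
\]
and let $F(s,x)=1/2+\int_0^xf(s,y)\dd y$. The function $F$ solves the heat equation. It has the data \eqref{center}, because $m(\alpha+2)=(\alpha-1)m(\alpha)$. All $x$-derivatives of $F$ and $F^\circ$ thus agree at $x=0$. Solutions of the heat equation are analytic in $x$, so $F=F^\circ$ for $|x|\le q(s)$, and \eqref{free} holds.

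We now check positivity. Uniformly in $s\ge8R$ and $y\in\mathbb R$,
\begin{equation}\label{positive}
\sqrt s\,f(s,\sqrt s\,y)=\varphi(y)+\lambda s^{-\alpha/2}V_{\alpha+2}(y)+O\big(s^{-\gamma/2}(1+|y|)^{-\gamma-1}\big).
\end{equation}
Indeed, the $j$th derivative of $K(t/\sqrt s)e^{-t^2/2}$ is bounded by $c_js^{-\gamma/2}t^{\gamma-j}e^{-t^2/4}$. For $|y|>1$, the remainder estimate follows on splitting the integral with a smooth cutoff at $t=1/|y|$ and integrating the outer part by parts more than $\gamma+1$ times. The classical asymptotics of Fourier integrals give
\[
V_{\alpha+2}(y)\sim-\pi^{-1}\Gamma(\alpha+1)\sin(\pi\alpha/2)\,|y|^{-\alpha-1}\quad\text{as }|y|\to\infty .
\]
By \eqref{sign}, the second term of \eqref{positive} is at least $cs^{-\alpha/2}|y|^{-\alpha-1}$ outside some fixed interval. For large $s$, the remainder is dominated by this term outside the interval, and the last two terms are dominated by $\varphi$ inside it.

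Hence, for a large $s_0$, the function $f(s_0,\cdot)$ is positive and asymptotic to $c|x|^{-\alpha-1}$. Its Fourier transform is $(1+o(t^2))e^{-s_0t^2/2}$, so it is the density of a symmetric $X$ with variance $s_0$. The density of $X_s$ is $f(s,\cdot)$, and part (i) follows.

\subsubsection{The level $1/2$}

Here we prescribe the median. Let $q(\sigma)=\epsilon\sigma/(\sigma-1)$ with a small $\epsilon>0$. Expand $e^{\theta q(\sigma)}=\sum_{k\ge0}b_k(\theta)\sigma^{-k}$ for $|\sigma|>1$, and put
\[
P(\theta)=\sum_{k\ge0}b_k(\theta)\frac{(-\theta^2)^k}{(2k-1)!!}=e^{\epsilon\theta}\big(1-\epsilon\theta^3+O(\theta^5)\big),
\]
where $(-1)!!=1$ and the last expression refers to $\theta\to0$. Cauchy's estimate on $|\sigma|=2$ shows that $P$ is entire, with $|P(\theta)-1|\le\epsilon e^{2|\theta|+2|\theta|^2}$.

For $|\arg\theta|\le\pi/12$, termwise integration gives
\[
P(\theta)=\frac\theta{\sqrt{2\pi}}\int_{\mathbb R+2i}e^{\theta q(r^2)-\theta^2r^2/2}\dd r .
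\]
Move the contour to the two rays $\arg r=\pi/12$ and $\arg r=11\pi/12$. On them, $\re(\theta^2r^2)\ge|\theta r|^2/2$ and $|q(r^2)|\le2\epsilon|r|$, whence $|P(\theta)-1|\le c\epsilon$. Changing the signs of both $\theta$ and $\epsilon$ gives the same bound in the opposite sector. Outside the two sectors we have $|\theta|\le4|\im\theta|$. Altogether,
\[
|P(\theta)-1|\le c\epsilon\,e^{c(\im\theta)^2}\qquad(\theta\in\mathbb C),
\]
with an absolute constant $c$. Take $s_0>2$ large. For $s\ge s_0$, a shift of the contour yields
\begin{align*}
f(s,x):=\frac1{2\pi}\int_{\mathbb R}P(it)e^{-itx-st^2/2}\dd t
&=\frac{e^{-x^2/(2s)}}{2\pi}\int_{\mathbb R}P\Big(\frac xs+it\Big)e^{-st^2/2}\dd t\\
&=\frac{e^{-x^2/(2s)}}{\sqrt{2\pi s}}\big(1+O(\epsilon)\big),
\end{align*}
uniformly in $x$ and $s$. So $f(s,\cdot)$ is a probability density with mean $\epsilon$, variance $s$ and third cumulant $-6\epsilon$. Let $X$ have density $f(s_0,\cdot)$.

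To verify \eqref{free}, let $\mathcal C$ be the Hankel loop that follows both sides of $(-\infty,-2]$ and the circle $|\sigma|=2$. Hankel's formula for $1/\Gamma$ gives
\[
P(\pm it)=\frac t{2i}\int_{\mathcal C}(2\pi\sigma)^{-1/2}e^{\pm itq(\sigma)+\sigma t^2/2}\dd\sigma\qquad(t>0).
\]
Inserting this into the Fourier inversion formula for cdf's, we obtain
\begin{align*}
F(s,x)-\frac12
&=\frac1{2\pi i}\int_{\mathcal C}(2\pi\sigma)^{-1/2}\int_0^\infty\sin\big(t(x-q(\sigma))\big)e^{-(s-\sigma)t^2/2}\dd t\dd\sigma\\
&=\Res_{\sigma=s}\ (2\pi\sigma)^{-1/2}\sum_{n\ge0}\frac{(x-q(\sigma))^{2n+1}}{(2n+1)!!\,(\sigma-s)^{n+1}} .
\end{align*}
In the second step we expanded the sine and closed the contour at infinity, where the integrand is $O(|\sigma|^{-3/2})$. When $x=q(s)$, every term of the series is regular at $\sigma=s$, and so $F(s,q(s))=1/2$. After one differentiation in $x$, only the term $n=0$ has a pole, and so $f(s,q(s))=(2\pi s)^{-1/2}$. This is \eqref{free}, and Theorem \ref{thm-exist} is proved. \hfill$\Box$

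\subsection{Proof of Theorem \ref{thm-tail}}

We use two classical theorems on the Laplace transform $\widehat\mu$ of a positive measure $\mu$ on $[0,\infty)$ (Widder, 1941, Chapters II and V). By Landau's theorem, a finite abscissa of convergence is a singular point of $\widehat\mu$. By the Wiener--Ikehara theorem, if $\widehat\mu(s)$ converges for $\re s>1$ and $\widehat\mu(s)-c/(s-1)$ extends continuously to $\re s\ge1$, then $\mu[0,y]\sim ce^y$.

Let $\psi(t)=\E[e^{itX}]-e^{-t^2/2}$, and let $\alpha\ge2$ be the supremum of those $\gamma$ for which $\psi(t)=O(|t|^\gamma)$ at the origin. The transforms
\[
A(\gamma)=\int_0^\infty\re\psi(t)\,t^{-\gamma-1}\dd t,\qquad B(\gamma)=\int_0^\infty\im\psi(t)\,t^{-\gamma-1}\dd t
\]
are holomorphic for $0<\re\gamma<\alpha$. Put $M_\pm(\gamma)=\E[X_\pm^\gamma]$. For $1<\re\gamma<2$, Fubini's theorem and $\E[X]=0$ give
\begin{equation}\label{mellin}
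\begin{split}
M_+(\gamma)+M_-(\gamma)&=\E[|N|^\gamma]-\tfrac2\pi\,\Gamma(\gamma+1)\sin(\pi\gamma/2)A(\gamma),\\
M_+(\gamma)-M_-(\gamma)&=\tfrac2\pi\,\Gamma(\gamma+1)\cos(\pi\gamma/2)B(\gamma).
\end{split}
\end{equation}
By Landau's theorem, $\E[|X|^\gamma]<\infty$ for $0<\gamma<\alpha$. The integer moments of orders below $\alpha$ are then those of $N$. Since $X$ is not normal, $\alpha$ is finite.

Suppose first that $\E[|X|^\gamma]<\infty$ for some $\gamma>\alpha$. Taylor's formula shows that $\alpha$ is an integer $n\ge3$ and that $\psi(t)\sim\lambda(it)^n$, where $n!\lambda\ne0$ is the $n$th cumulant. Then $a^{-n}\chi_X(a\,\cdot)\to\lambda(it)^n$ in $\mathcal X$. Equations \eqref{background} and \eqref{series} give $0=u_{(it)^n}(z)=\He_{n-2}(z)\varphi(z)$, which is property (ii).

Suppose now that there is no such $\gamma$. Then $\alpha$ is a singular point of $M_++M_-$. For every $\epsilon>0$ we have $\|\chi_X(\pm a\,\cdot)\|=O(a^{\alpha-\epsilon})$ as $a\downarrow0$. By \eqref{background} and \eqref{series}, it follows that $u_{\chi_X(\pm a\cdot)}(z)=O(a^{2\alpha-2\epsilon})$. Replacing $\chi_X=e^{t^2/2}\psi$ by $\psi$ causes an error $O(a^{\alpha+2-\epsilon})$. We add and subtract the relations for the two signs and use $2\alpha\ge\alpha+2$. This shows that
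\begin{align*}
J_1(a)&=\frac1\pi\int_0^\infty\re\psi(at)\cos(zt)\,t^{-2}e^{-t^2/2}\dd t,\\
J_2(a)&=\frac1\pi\int_0^\infty\im\psi(at)\sin(zt)\,t^{-2}e^{-t^2/2}\dd t
\end{align*}
are $O(a^{\alpha+2-2\epsilon})$ as $a\downarrow0$. They are $O(a)$ as $a\to\infty$. Their transforms $\int_0^\infty J_i(a)a^{-\gamma-1}\dd a$ equal $A(\gamma)V_\gamma(z)$ and $B(\gamma)W_\gamma(z)$, so these two products extend holomorphically to $1<\re\gamma<\alpha+2$.

In view of \eqref{mellin}, the singularity at $\alpha$ requires $V_\alpha(z)=0$. Thus $z>0$ and $\alpha\in S_\nu$. Since the zero is simple, it also requires $\sin(\pi\alpha/2)\ne0$. On the line $\re\gamma=\alpha$, the function $V_\gamma(z)$ has no other zero, and $W_\gamma(z)$ has none at all. Hence the only singularity of $M_+$ and $M_-$ on this line is a simple pole at $\alpha$, and the two residues are equal. The Wiener--Ikehara theorem, with $s=\alpha+1-\gamma$, gives $\E[X_\pm^{\alpha+1}\mathbf 1\{X_\pm\le x\}]\sim cx$ with the same $c$ for both signs. Integration by parts yields $\PP(X_\pm>x)\sim(c/\alpha)x^{-\alpha}$, which is property (i). \hfill$\Box$

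\subsection{Proof of Theorem \ref{thm-count}}

\subsubsection{Equations satisfied by several non-normal risks}

We first show that every non-normal risk in a broad neutral market satisfies
\begin{equation}\label{profile}
\psi(t)=\lambda\,\omega(t)+o(|t|^\alpha)\quad\text{as } t\to0,
\end{equation}
with a real $\lambda\ne0$ and a function $\omega$ that we call its \emph{profile}. The profile is either \emph{even}, meaning that $\omega=|t|^\alpha$ and $V_\alpha(z)=0$, or \emph{odd}, meaning that $\omega=i\sgn(t)|t|^\alpha$, $\alpha$ is an odd integer, and $W_\alpha(z)=\pm\He_{\alpha-2}(z)\varphi(z)=0$.

Under property (ii) of Theorem \ref{thm-tail}, this has already been shown. Assume property (i). Let $C$ and $S$ be the cosine and sine with their Taylor terms of degree less than $\alpha$ removed, and let $D(x)=\PP(X>x)-\PP(X<-x)=o(x^{-\alpha})$. For $t>0$,
\[
\re\psi(t)=\int_0^\infty C'(y)\,\PP(|X|>y/t)\dd y-\E[C(tN)],\qquad
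\im\psi(t)=\int_0^\infty S'(y)D(y/t)\dd y .
\]
The function $C'(y)y^{-\alpha}$ is integrable and of constant sign, and $\E[C(tN)]=o(t^\alpha)$. By dominated convergence, $\re\psi(t)\sim\lambda t^\alpha$ with $\lambda\ne0$. In the same way, $\im\psi(t)=o(t^\alpha)$ unless $\alpha$ is an odd integer. In that case, separating the leading term of $S'$ on $(0,1)$ gives
\[
\im\psi(t)=t^\alpha\big(L(t)+o(1)\big),\qquad L(t)=\frac{\pm1}{(\alpha-1)!}\int_0^{1/t}x^{\alpha-1}D(x)\dd x ,
\]
where the $o(1)$ term is bounded on $(0,\infty)$. The difference $L(at)-L(a)$ is bounded by $c|\log t|$ and tends to $0$ as $a\downarrow0$. Hence $J_2(a)=a^\alpha(L(a)W_\alpha(z)+o(1))$. Since $J_2(a)=o(a^\alpha)$ and $W_\alpha(z)\ne0$, we get $L(a)\to0$. This proves \eqref{profile}.

Now let $X_1,\dots,X_k$ be distinct non-normal risks with profiles $\omega_j$. For each of them, let $\epsilon_j(a)$ be the corresponding number $\lambda a^\alpha$, and put $\chi_{j,a}=\chi_{X_j}(a\,\cdot)/\epsilon_j(a)$. By \eqref{profile} and dominated convergence, every non-empty product of the $\chi_{j,a}$ converges in $\mathcal X$, as $a\downarrow0$, to the corresponding product of the $\omega_j$. The holomorphic functions
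\[
\Psi_a(\zeta_1,\dots,\zeta_k)=\mathcal R\Big(\prod_{j=1}^k(1+\zeta_j\chi_{j,a})-1\Big)
\]
therefore converge uniformly on a fixed polydisc. By Lemma \ref{lem-expand} and \eqref{background}, $\Psi_a$ equals $\varphi(z)$ at all $2^k$ points with $\zeta_j\in\{0,\epsilon_j(a)\}$. So $\partial_1\cdots\partial_k\Psi_a$ has mean zero over the box with these vertices. Letting $a\downarrow0$, we obtain
\begin{equation}\label{mixed}
\frac{\partial^k}{\partial\zeta_1\cdots\partial\zeta_k}\,\mathcal R\Big(\prod_{j=1}^k(1+\zeta_j\omega_j)-1\Big)\bigg|_{\zeta=0}=0 .
\end{equation}
For two risks with exponents $\alpha$ and $\alpha'$, this says that
\begin{align}
\varphi(z)V_{\alpha+\alpha'}(z)+V_\alpha'(z)V_{\alpha'}'(z)&=0\quad\text{if both profiles are even},\label{pair-even}\\
\varphi(z)V_{\alpha+\alpha'}(z)-W_\alpha'(z)W_{\alpha'}'(z)&=0\quad\text{if both profiles are odd}.\label{pair-odd}
\end{align}

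\subsubsection{Counting the non-normal risks}

\emph{Part (i).} If $z=0$, all profiles are odd, and \eqref{pair-odd} becomes $m(2)m(\alpha+\alpha')=m(\alpha+1)m(\alpha'+1)$. This is impossible, because $m$ is strictly log-convex.

Let $z>0$ not be a zero of a Hermite polynomial. Then all profiles are even. For fixed $j$ and $l$, the left-hand side of \eqref{pair-even} with $\alpha=\alpha_j(z)$ and $\alpha'=\alpha_l(z)$ is real-analytic on $0<z<\infty$. Divide it by $m(\alpha+\alpha')$ and let $z\downarrow0$. The second term is at most $m(\alpha+1)m(\alpha'+1)/m(\alpha+\alpha')$ in absolute value. This tends to $0$ by Stirling's formula, since $\alpha$ and $\alpha'$ are both of order $z^{-2}$. By \eqref{wkb}, the first term tends to
\[
\varphi(0)\cos\Big(\frac\pi2\sqrt{(2j-1)^2+(2l-1)^2}\Big).
\]
The number under the root is even, so it is not the square of an odd integer, and the limit is not zero. Thus \eqref{pair-even} holds only at isolated $z$ for each pair $j,l$, and part (i) follows.

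\emph{Part (ii).} Suppose that infinitely many risks are non-normal. The market is then broad, and $z>0$ by part (i). The possible exponents have no finite accumulation point. Hence either there are profiles of one parity with unbounded exponents, or infinitely many risks share one profile.

In the first case, fix one of the exponents, $\alpha$, and let another, $\alpha'$, tend to infinity. If the profiles are even, then \eqref{wkb} places $\Theta(\alpha')$ within $O(1/\alpha')$ of an odd multiple of $\pi/2$. If they are odd, it places $\Theta(\alpha')$ equally close to a multiple of $\pi$. Since $\Theta(\alpha+\alpha')-\Theta(\alpha')\sim z\alpha/(2\sqrt{\alpha'})$, in both situations
\[
|V_{\alpha+\alpha'}(z)|\ge c\,m(\alpha+\alpha')/\sqrt{\alpha'}\ge c\,m(\alpha'+1)(\alpha')^{\alpha/2-1}
\]
for large $\alpha'$. On the other hand, \eqref{pair-even} or \eqref{pair-odd} gives $|V_{\alpha+\alpha'}(z)|\le c\,m(\alpha'+1)$. As $\alpha>2$, this is a contradiction.

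In the second case, let $\alpha$ be the common exponent. If $\alpha\le3$, the profile is even because $\He_1(z)\ne0$, and Lemma \ref{lem-small} below contradicts \eqref{pair-even}. If $\alpha>3$, then Lemma \ref{lem-large} contradicts \eqref{mixed}. This proves Theorem \ref{thm-count}. \hfill$\Box$

\subsubsection{The two remaining lemmas}

\begin{lemma}\label{lem-small}
If $2<\alpha\le3$, $z>0$ and $V_\alpha(z)=0$, then $\varphi(z)V_{2\alpha}(z)+V_\alpha'(z)^2<0$.
\end{lemma}

\begin{proof}
Put $\theta=\alpha-2\in(0,1]$, $f=V_\alpha/\varphi$, $g=xf-f'=-V_\alpha'/\varphi$ and $h=V_{2\alpha}/\varphi$. We must show that the even entire function
\[
T=h+g^2-(1+\theta)^2f^2=\sum_n T_nx^n
\]
is negative at $z$. With $\mathcal L=\partial_x^2-x\partial_x$, equation \eqref{ode} gives $\mathcal Lf=-\theta f$, $g'=(1+\theta)f$, $\mathcal Lg=-(1+\theta)g$ and $\mathcal Lh=-(2+2\theta)h$. Therefore
\[
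(\mathcal L+2+2\theta)T=-2(1+\theta)^2(f')^2 .
\]
Let $\mu=f(0)=\E[|N|^\theta]$. The Taylor coefficients of $f$ satisfy $(n+2)(n+1)f_{n+2}=(n-\theta)f_n$, so $f_2=-\theta\mu/2$ and all later even coefficients are negative. The coefficients $d_n$ of $(f')^2$ are thus non-negative, with $d_0=0$ and $d_2=\theta^2\mu^2$. We have
\[
(n+2)(n+1)T_{n+2}=(n-2-2\theta)T_n-2(1+\theta)^2d_n .
\]
In particular, $T_2=-(1+\theta)T_0$ and $6T_4=\theta(1+\theta)\big(T_0-\theta(1+\theta)\mu^2\big)$.

Next, $T_0=\E[|N|^{2+2\theta}]-(1+\theta)^2\mu^2=(1+\theta)^2\mu^2(\Pi-1)$, where
\[
\Pi=\frac{\Gamma(\theta+3/2)\Gamma(3/2)}{\Gamma((\theta+3)/2)^2}
=\prod_{n\ge1}\Big(1+\frac{\theta^2}{(2n+1)(2n+1+2\theta)}\Big).
\]
Since $\sum_{n\ge1}(2n+1)^{-2}<1/4$, we have $1<\Pi\le e^{\theta/4}\le1+\theta/(1+\theta)$. Hence $T_0>0$ and $T_4\le0$, and the recursion gives $T_n\le0$ for all $n\ge4$. Finally, Sturm's comparison with $V_4=(1-x^2)\varphi$ shows that $z>1$. Consequently $T(z)\le T_0(1-(1+\theta)z^2)<0$.
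\end{proof}

\begin{lemma}\label{lem-large}
Let $z>0$, and let $\omega$ be a profile with exponent $\alpha>3$. Then equation \eqref{mixed} with $\omega_1=\dots=\omega_k=\omega$ fails for some $k$.
\end{lemma}

\begin{proof}
Write $u_n=u_{\omega^n}$. By \eqref{series}, equation \eqref{mixed} reads
\begin{equation}\label{kfold}
\frac{u_k(z)}{k!}=\sum_{r=2}^k\frac{(-1)^r}{r(r-1)}\sum_{\substack{k_1+\dots+k_r=k\\ k_i\ge1}}\Res_{x=z}\frac{\prod_{i=1}^r u_{k_i}'(x)/k_i!}{(\Phi(x)-\nu)^{r-1}} .
\end{equation}
Put $A_n=m(n\alpha+1)/n!$ and $\kappa=\alpha/2-1>1/2$. By Stirling's formula, $A_n$ lies between two constant multiples of $\alpha^{n\alpha/2}(n!)^\kappa n^{-1/2-\alpha/4}$. Since $\binom nj\ge n2^{j-1}/j$ for $1\le j\le n/2$, it follows that $\sum_{j=1}^{n-1}A_jA_{n-j}\le cA_{n-1}$. Induction on $r$, followed by the bound $k!/(k-r+1)!\ge(k/e)^{r-1}$, gives
\begin{equation}\label{bender}
\sum_{k_1+\dots+k_r=k}A_{k_1}\cdots A_{k_r}\le c^rA_{k-r+1}\le c^rk^{-(r-1)\kappa}A_k .
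\end{equation}
For $|x-z|\le\delta\le\delta_0$, the inequality $t\le\sqrt n+t^2/(4\sqrt n)$ yields
\[
\frac{|u_n'(x)|}{n!}\le\frac1{\pi n!}\int_0^\infty t^{n\alpha-1}e^{\delta t-t^2/2}\dd t\le A_ne^{c\delta\sqrt n}.
\]
We evaluate the residues in \eqref{kfold} on the circle of radius $\delta=\delta_0\sqrt{r/k}$. Because $\sum_i\sqrt{k_i}\le\sqrt{rk}$, each of them is at most $c^r(k/r)^{(r-2)/2}A_{k_1}\cdots A_{k_r}$ in absolute value. By \eqref{bender}, the right-hand side of \eqref{kfold} is then bounded by
\[
\frac{A_k}{\sqrt k}\sum_{r\ge2}c^r\,r^{-(r-2)/2}\,k^{-(r-1)(\kappa-1/2)}=o\Big(\frac{A_k}{\sqrt k}\Big)=o\Big(\frac{m(k\alpha)}{k!}\Big)
\]
as $k\to\infty$.

For even $k$ we have $u_k=\pm V_{k\alpha}$. If \eqref{kfold} held for all $k$, then \eqref{wkb} would give $\cos\Theta(k\alpha)\to0$ along even $k$. This is impossible, because $\Theta(k\alpha)$ tends to infinity while its increments tend to zero.
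\end{proof}

\section{Summary}
\label{sec-summary}

Agreement of the classical and CTE-weighted betas in every portfolio does not make independent risks normal, whatever the confidence level. In a broad market, however, it leaves room for only finitely many non-normal risks. At all but countably many levels it leaves room for exactly one, and the possible tail indices of that risk are precisely the elements of $S_\nu$. Two questions are not settled here. We do not know whether two non-normal risks can coexist in a broad neutral market at one of the exceptional levels, and Theorems \ref{thm-tail} and \ref{thm-count} give no information about finite markets without a normal risk.

\section*{References}
\def\hang{\hangindent=\parindent\noindent}

\hang
Angenent, S.B. (1990). Nonlinear analytic semiflows. Proceedings of the Royal Society of Edinburgh A, 115, 91--107.

\hang
arXiv:2612.20988 (2026). First absolute moments of partial sums do not characterize the Gaussian law. Preprint.

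\hang
Bender, E.A. (1975). An asymptotic expansion for the coefficients of some formal power series. Journal of the London Mathematical Society (2), 9, 451--458.

\hang
Braverman, M.Sh. (1985). The characteristic properties of normal and stable distributions. Teoriya Veroyatnostei i ee Primeneniya, 30, 440--448. English translation: Theory of Probability and Its Applications, 30, 465--474.

\hang
Braverman, M.Sh. (1993). Remarks on characterization of normal and stable distributions. Journal of Theoretical Probability, 6, 407--415.

\hang
Braverman, M.Sh., Mallows, C.L. and Shepp, L.A. (1995). Characterization of probability law by absolute moments of its partial sums. Teoriya Veroyatnostei i ee Primeneniya, 40, 270--285.

\hang
Bryc, W. (1995). The Normal Distribution: Characterizations with Applications. Springer, New York.

\hang
Furman, E., Kuznetsov, A. and Zitikis, R. (2018). Weighted risk capital allocations in the presence of systematic risk. Insurance: Mathematics and Economics, 79, 75--81.

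\hang
Furman, E. and Zitikis, R. (2017). Beyond the Pearson correlation: heavy-tailed risks, weighted Gini correlations, and a Gini-type weighted insurance pricing model. ASTIN Bulletin, 47, 919--942.

\hang
Gribkova, N. and Zitikis, R. (2017). Statistical foundations for assessing the difference between the classical and weighted-Gini betas. arXiv:1706.05510.

\hang
Hill, C.D. (1967). Parabolic equations in one space variable and the non-characteristic Cauchy problem. Communications on Pure and Applied Mathematics, 20, 619--633.

\hang
Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973). Characterization Problems in Mathematical Statistics. Wiley, New York.

\hang
Kalkbrener, M. (2005). An axiomatic approach to capital allocation. Mathematical Finance, 15, 425--437.

\hang
Mohammed, N. and Furman, E. (2026). A tale of two allocations: risk capital contributions versus risk contributions in the tail. arXiv:2609.36177.

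\hang
Mohammed, N., Furman, E. and Su, J. (2021). Can a regulatory risk measure induce profit-maximizing risk capital allocations? The case of conditional tail expectation. Insurance: Mathematics and Economics, 101, 425--436.

\hang
Rockafellar, R.T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. Journal of Banking and Finance, 26, 1443--1471.

\hang
Widder, D.V. (1941). The Laplace Transform. Princeton University Press, Princeton, NJ.

\end{document}
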